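# The Quadratic Kurtosis Test of Ellipticity: Null Law in Every Dimension and Sharp Limits of the Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Yang, Deng and Guo (2026) test ellipticity by the range of the marginal sample kurtoses. Their bootstrap is valid when $\log p=o(n^{1/14})$, and they leave open the corresponding theory for the sum of squared kurtosis differences. We determine how far the theory extends to this statistic under their null assumptions: centered elliptical data with a concentrated radius and pairwise correlations bounded away from $\pm1$. We find the null law as $n,p\to\infty$ at arbitrary relative rates, with a necessary and sufficient condition for normality. No procedure can consistently estimate this law over the null class unless $p=o(n)$. The Gaussian multiplier test has asymptotically exact size over the class if and only if $p=o(n)$, and the Rademacher multiplier test if and only if $p=o(n^2)$. A conditional calibration by random rotations has asymptotically exact size in every dimension.

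## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^p$. The hypothesis of centered ellipticity is
$$H_0:\quad X_1\overset d=\xi\,\Sigma^{1/2}\mathbf u,$$
where $\mathbf u$ is uniform on the unit sphere and $\xi\ge0$ is independent of $\mathbf u$. Under $H_0$ all standardized coordinates have the same law, so the sample kurtoses
$$\hat\kappa_j=\frac{n^{-1}\sum_aX_{aj}^4}{(n^{-1}\sum_aX_{aj}^2)^2},\qquad 1\le j\le p,$$
estimate a common value.

Several tests of $H_0$ now allow $p$ to grow. Wang and Lopes (2026) compare two kurtosis estimates when $p\asymp n$. Zhang and Feng (2026) test the independence of radius and direction after estimating the shape matrix. Wu et al. (2026) use $\max_j\hat\kappa_j-\min_j\hat\kappa_j$, and prove that a Gaussian multiplier bootstrap consistently estimates its null distribution when $\log p=o(n^{1/14})$. In their discussion they propose
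$$T_n^*=\frac{2n}{p(p-1)}\sum_{j<l}(\hat\kappa_j-\hat\kappa_l)^2 .$$
They suggest that $\sqrt p\,T_n^*$, suitably standardized, may be asymptotically normal, and they ask for such a theorem and for a valid bootstrap.

The closest earlier theory concerns quadratic forms in sample *means*. Normal limits are due to Bai and Saranadasa (1996) and Chen and Qin (2010), and weighted chi-square approximations to Xu et al. (2014). Wang and Xu (2022) justify sign randomization under arbitrary covariances, and Fang and Koike (2024) study the bootstrap over balls. Estimating coordinate scales is known to cause a bias when $p$ is of order $n^2$ or larger (Feng et al., 2015). The preprint arXiv:2612.46431 exhibits the resulting failure of a Rademacher bootstrap. These results do not cover $T_n^*$. Linearizing the $\hat\kappa_j$ leaves an error that can exceed the fluctuations of $T_n^*$ when $p$ is large.

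This paper answers both questions of Wu et al., under conditions implied by theirs. The null law of $T_n^*$ is approximated by a Gaussian quadratic form plus a linear Gaussian term, with no restriction on $p/n$. The linear term can dominate, and it leads to a lower bound that applies to every method of estimating the null law. The ranges of validity over the null class are as follows.

| Task | Exact range |
|---|---|
| Estimating the null distribution, by any method | $p=o(n)$ |
| Correct size with Gaussian multipliers, or any fixed non-Rademacher law with eight moments | $p=o(n)$ |
| Correct size with Rademacher multipliers | $p=o(n^2)$ |
| Correct size with random rotations | all $p\to\infty$ |

The main difficulty is that no finite Taylor expansion has a uniformly negligible remainder when $p$ is unrestricted. We use scale invariance instead. A sample kurtosis and its square have no second Gaussian chaos, so the covariances of the remainders decay like fourth powers of the correlations. We then show that the variance of the statistic contains a term with the same dependence on the correlations and a larger coefficient.

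Section 2 gives the null law and Section 3 treats calibration. Section 4 discusses the scope of the results. Proofs are in Appendices A–F.

*Notations.* All limits are taken as $n\to\infty$ and $p=p_n\to\infty$. We write $|\cdot|$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_q$ for the Euclidean, Frobenius, operator and $L^q$ norms. The correlation matrix is $R=(r_{jk})$, and $R^{\odot m}=(r_{jk}^m)$. Put $\Pi=I_p-p^{-1}\mathbf 1\mathbf 1^\top$, so that $\sum_{j,k}|\Pi_{jk}|\le2p$. The Hermite polynomials $H_k$, such as $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$, act on vectors coordinatewise. The $n\times p$ data matrix is $X$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $p$.

## 2. The test statistic and its null distribution

We work with the equivalent statistic
$$Q=Q(X)=\tfrac{p-1}{2}\,T_n^*=n\,|\Pi\hat\kappa|^2,\qquad \hat\kappa=(\hat\kappa_1,\dots,\hat\kappa_p)^\top .$$
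We impose the following conditions, which are implied by Conditions (A.1)–(A.3) of Wu et al. (2026).

**(A.1)** $\mathbb E\xi^2=p$ and $\operatorname{var}(\xi^2)=O(p)$.

**(A.2)** $\Sigma_{jj}>0$ for all $j$, and $|r_{jk}|\le r_0<1$ for $j\ne k$, with $r_0$ fixed.

**(A.3)** $\mathbb E(\xi^2-p)^4=O(p^3)$.

The matrix $R$ may be singular. Define
$$\Omega=24\,\Pi R^{\odot4}\Pi,\qquad \omega=\|\Omega\|_F,\qquad S=\sum_{j,k}r_{jk}^4,\qquad t_j=\frac1p\sum_kr_{jk}^4,$$
$$\ell(y)=|\Pi H_4(y)|^2-\operatorname{tr}\Omega-96\sum_j(1-t_j)H_2(y_j).$$
Let $Y$ be an $n\times p$ matrix with i.i.d. $N_p(0,R)$ rows $Y_a$, and put
$$\mu=\mathbb E\,Q(Y),\qquad v^2=\operatorname{var}\ell(Y_1),\qquad \sigma^2=2\omega^2+v^2/n .$$
Let $(Z,Z_0)\in\mathbb R^p\times\mathbb R$ be centered Gaussian with the same covariance as $(\Pi H_4(Y_1),\ell(Y_1))$. Then $Z\sim N_p(0,\Omega)$, and
$$M=|Z|^2-\operatorname{tr}\Omega+n^{-1/2}Z_0$$
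has variance $\sigma^2$.

**Theorem 2.1.** *Under $H_0$ and (A.1)–(A.3), as $n,p\to\infty$ at any relative rate,*
$$\sup_x\big|\mathbb P(Q-\mu\le x)-\mathbb P(M\le x)\big|\to0 .$$
*Moreover, $\omega^2\gtrsim p$, $v^2\asymp S$ and $\mu=\operatorname{tr}\Omega+O(p/n)$.*

**Corollary 2.1.** *Under the same conditions, some deterministic centering and scaling of $T_n^*$ converges to $N(0,1)$ if and only if*
$$\|\Omega\|_{op}^2=o(\omega^2+S/n).\tag{1}$$
*In that case $(Q-\mu)/\sigma\to N(0,1)$ in distribution.*

**Remark.** The fluctuations of $T_n^*$ have order $\sigma/p$. This order is $p^{-1/2}$ exactly when $\omega^2=O(p)$ and $S=O(np)$. Three cases illustrate the possibilities.

- If $\|R^{\odot4}\|_{op}=O(1)$, the suggested normal limit holds at scale $p^{-1/2}$ in every dimension. This covers the first three covariance designs of Wu et al.
- Under fixed positive equicorrelation, their fourth design, the limit is normal but the scale is $\min(n,p)^{-1/2}$.
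- For two uncorrelated blocks of size $p/2$ with the same fixed positive equicorrelation, $\|\Omega\|_{op}\asymp p$ and there is no normal limit.

## 3. Bootstrap procedures and the limits of their validity

### 3.1. A lower bound for all procedures

For the range statistic, Corollary 3.1 of Wu et al. (2026) estimates the null distribution consistently in exponentially high dimension. For $Q$, this is already impossible in proportional dimension.

**Theorem 3.1.** *Suppose $\liminf p/n>0$. For $k=0,1$, let*
$$P_k=N_p\big(0,\;I_p+(1+kn^{-1/2})\mathbf 1\mathbf 1^\top\big),$$
*and let $F_k$ be the distribution function of $Q$ under $P_k$. There is $\eta>0$ such that, for all large $n$, every estimator $\hat F$, randomized or not, satisfies*
$$\max_{k=0,1}\ \mathbb P_{P_k}\Big(\sup_x|\hat F(x)-F_k(x)|>\eta\Big)\ge\frac14 .$$

Both laws satisfy (A.1)–(A.3) and the original conditions of Wu et al. The bound therefore applies to multiplier, empirical and parametric bootstraps alike.

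### 3.2. Multiplier bootstrap

Put $m_j=n^{-1}\sum_aX_{aj}^2$. The centered scores of Wu et al. are
$$\hat\psi_{aj}=m_j^{-2}X_{aj}^4-2\hat\kappa_jm_j^{-1}X_{aj}^2+\hat\kappa_j,\qquad\text{so that }\ \sum_a\hat\psi_{aj}=0 .$$
Let $e_1,\dots,e_n$ be i.i.d. and independent of the data. Their law is fixed, with mean zero, variance one and a finite eighth moment. Put $\theta=\operatorname{var}(e_1^2)$. Gaussian multipliers have $\theta=2$, and only Rademacher multipliers have $\theta=0$. The bootstrap statistic and its $p$-value are
$$Q^\sharp=\Big|n^{-1/2}\sum_ae_a\Pi\hat\psi_a\Big|^2,\qquad \hat\pi=\mathbb P(Q^\sharp\ge Q\mid X).$$
We omit the finite-sample shrinkage factor that Wu et al. introduce for the range statistic.

**Theorem 3.2.** *Assume $H_0$ and (A.1)–(A.3).*

*(i) If $p=o(n)$, then $\sup_x|\mathbb P(Q^\sharp\le x\mid X)-\mathbb P(Q\le x)|\to0$ in probability.*

*(ii) If $p=o(n)$, or if $\theta=0$ and $p=o(n^2)$, then $\mathbb P(\hat\pi\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

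Part (i) matches Theorem 3.1. Standard normal data show that both ranges in part (ii) are sharp.

**Proposition 3.1.** *Let $X_1\sim N_p(0,I_p)$, $\alpha\in(0,1/2)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.*

*(i) If $\theta>0$ and $p/n\to\gamma\in(0,\infty]$, then*
$$\mathbb P(\hat\pi\le\alpha)\to1-\Phi\big(z_\alpha\sqrt{1+\theta\gamma/2}\big)<\alpha .$$

*(ii) If $\theta=0$ and $p/n^2\to\gamma\in(0,\infty]$, then*
$$\liminf\mathbb P(\hat\pi\le\alpha)\ge1-\Phi\big(z_\alpha-27\sqrt{\gamma/2}\big)>\alpha .$$

*For $\gamma=\infty$ the limits are $0$ and $1$, respectively.*

**Remark.** With Gaussian multipliers and $p=2n$, a nominal 5% test has limiting size about 0.2%. The validity of Rademacher multipliers for $n\lesssim p\ll n^2$ does not contradict Theorem 3.1. Their bootstrap law is centered at a random quantity that reproduces the linear term of $Q$, and this term cancels in the $p$-value.

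### 3.3. A calibration valid in every dimension

Rotation tests are exact for Gaussian data (Langsrud, 2005). An elliptical sample is in general not invariant under rotations that mix observations. Nevertheless, the rotation test based on $Q$ remains asymptotically valid.

Fix an integer $b_0\ge1$. Let $O_1,\dots,O_{b_0}$ be independent Haar distributed $n\times n$ orthogonal matrices, independent of the data, and set
$$\hat\pi_{\rm rot}=\frac{1+\#\{b:\ Q(O_bX)\ge Q(X)\}}{b_0+1}.$$

**Theorem 3.3.** *Under $H_0$ and (A.1)–(A.3), as $n,p\to\infty$ at any relative rate, $\mathbb P(\hat\pi_{\rm rot}\le\alpha)\to\alpha$ for every $\alpha\in\{1/(b_0+1),\dots,b_0/(b_0+1)\}$.*

**Remark.** Formula (9) below gives $\mathbb E\{Q(O_1X)\mid X\}\le24p$ for any data with nonzero columns. The test is therefore consistent against every sequence of alternatives under which $T_n^*\to\infty$ in probability.

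## 4. Discussion

The bootstrap theory of the kurtosis range extends to the quadratic statistic only for $p=o(n)$. Beyond that range the null distribution cannot be estimated, although a test of correct size still exists. Our results are asymptotic and use both the concentration of the radius and the correlation bound (A.2). We do not address optimality of power, or the joint law of the range and quadratic statistics.

## Appendix A: Preliminaries

By scale invariance we take $\Sigma=R$. The symbol $O_*(a_n)$ denotes a variable whose $L^q$ norm is $O(a_n)$ for each fixed $q$, uniformly in its indices.

We use three standard facts about functions of Gaussian vectors. For (G1) and (G3) see Janson (1997). Fact (G2) is due to Carbery and Wright (2001).

**(G1)** A polynomial $f$ of degree at most $d$ satisfies $\|f\|_q\le C_{d,q}\|f\|_2$.

**(G2)** Such a polynomial, if nonzero, satisfies $\mathbb P(|f|\le\epsilon\|f\|_2)\le C_d\,\epsilon^{1/d}$.

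**(G3)** Let $\zeta,\zeta'$ be jointly Gaussian standard normal vectors whose cross-covariance has operator norm $\varrho$. Suppose $f$ has *rank at least $k$*, meaning that its chaos components of orders $1,\dots,k-1$ vanish. Then $|\operatorname{cov}(f(\zeta),g(\zeta'))|\le\varrho^k\|f\|_2\|g\|_2$.

We also use the Marcinkiewicz–Zygmund bound $\|\sum_a\zeta_a\|_q^2\le C_q\sum_a\|\zeta_a\|_q^2$ for independent centered variables and $q\ge2$.

If the coordinates have common kurtosis $\kappa$, put
$$\psi_{aj}=X_{aj}^4-2\kappa X_{aj}^2+\kappa,\qquad A_j=n^{-1/2}\sum_a\psi_{aj},\qquad B_j=\sqrt n\,(m_j-1).$$
Direct algebra gives
$$\sqrt n(\hat\kappa_j-\kappa)=A_j-\frac{\kappa B_j^2+A_jB_j(1+m_j)}{\sqrt n\,m_j^2}.\tag{2}$$

The next lemma is a version of the invariance principle of Rotar' (1979).

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors with $\|x^\top\zeta_1\|_4\le C_0\|x^\top\zeta_1\|_2$ for all $x$. Let $\zeta$ be centered Gaussian with the same covariance. Let $J$ be symmetric, and suppose $W_0=\zeta^\top J\zeta-\mathbb E\zeta^\top J\zeta+u^\top\zeta$ has variance at most $C_0$. Then*
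$$W=n^{-1}\sum_{a\ne b}\zeta_a^\top J\zeta_b+n^{-1/2}\sum_au^\top\zeta_a$$
*satisfies $|\mathbb Ee^{iW}-\mathbb Ee^{iW_0}|\le Cn^{-1/2}$, with $C$ depending only on $C_0$.*

*Proof.* Replace the $\zeta_a$ by Gaussian vectors one at a time. The statistic is affine in $\zeta_a$, with linear part
$$\zeta_a^\top\Big(2n^{-1}J\sum_{b\ne a}\zeta_b+n^{-1/2}u\Big).$$
This has $L^4$ norm $O(n^{-1/2})$. To see it, apply the Marcinkiewicz–Zygmund bound given $\zeta_a$, and then use $\||T\zeta_a|\|_4^2\le\sum_k\|(T\zeta_a)_k\|_4^2\lesssim\mathbb E|T\zeta_a|^2$, valid for any matrix $T$. A third-order Taylor expansion shows that each replacement costs $O(n^{-3/2})$. For Gaussian vectors, restoring the centered diagonal terms changes $W$ by $O(n^{-1/2})$ in $L^2$ and gives the law of $W_0$. ∎

## Appendix B: Expansion for Gaussian data

Here the data are $Y$, so $\kappa=3$. Put
$$h_a=H_4(Y_a),\quad w_a=\Pi h_a,\quad G_{ab}=\frac{w_a^\top w_b}{n},\quad U=\sum_{a\ne b}G_{ab},\quad L=\frac1n\sum_a\ell(Y_a).$$
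A bar denotes an average over the $p$ coordinates. By (G1), $\|\bar h_a\|_4\lesssim\sqrt S/p$. We repeatedly use $S\le p^2$.

**Lemma B.1.** *We have $\omega^2\gtrsim p$ and $v^2\lesssim S$. The fourth chaos component of $\ell$ has squared norm $\gtrsim S$.*

*Proof.* Since $\operatorname{tr}\Omega=24(p-S/p)\ge24(p-1)(1-r_0^4)$, we have $\omega^2\ge(\operatorname{tr}\Omega)^2/p\gtrsim p$.

The identity $H_4^2=H_8+16H_6+72H_4+96H_2+24$ gives
$$\ell(Y_1)=\sum_j(H_8+16H_6+72H_4)(Y_{1j})-p(\bar h_1^2-\mathbb E\bar h_1^2)+96\sum_jt_jH_2(Y_{1j}).$$
The three terms have $L^2$ norms $\lesssim\sqrt S$, $S/p$ and $S/p$. Hence $v^2\lesssim S$.

For the lower bound, Wick's formula gives $\mathbb Eh_{1j}h_{1k}h_{1l}=1728\,r_{jk}^2r_{jl}^2r_{kl}^2$. With $x_l=(r_{jl}^2)_{j\le p}$,
$$\mathbb E\Big[\ell(Y_1)\sum_lh_{1l}\Big]=1728\sum_lx_l^\top\big(I_p-p^{-1}R^{\odot2}\big)x_l\ge1728(1-r_0^2)(1-p^{-1})\,S,$$
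because $\|R^{\odot2}\|_{op}\le1+(p-1)r_0^2$. The variable $\sum_lh_{1l}$ lies in the fourth chaos and has variance $24S$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma B.2.** *We have $\mu=\operatorname{tr}\Omega+O(p/n)$ and*
$$\|Q(Y)-\mu-U-L\|_1\lesssim\frac{\sqrt S}{n}+\Big(\frac{\omega\sqrt S}{n}\Big)^{1/2}\lesssim n^{-1/4}\sigma.\tag{3}$$

*Proof.* The second inequality follows from Lemma B.1. We prove the rest in four steps.

*Step 1: one column.* Let $K_j=\sqrt n(\hat\kappa_j-\mathbb E\hat\kappa_j)$, where $\mathbb E\hat\kappa_j=3n/(n+2)$. With products taken coordinatewise, define
$$\nu_{ab}=-\{H_4(Y_a)H_2(Y_b)+H_2(Y_a)H_4(Y_b)+3H_2(Y_a)H_2(Y_b)\},\qquad N=\frac1n\sum_{a\ne b}\nu_{ab}.$$
Then $2A_jB_j+3B_j^2=-N_j+6+O_*(n^{-1/2})$. Since $m_j^{-1}=O_*(1)$, identity (2) yields
$$K_j=A_j+n^{-1/2}N_j+n^{-1}E_j,\qquad E_j=O_*(1).$$
As $\mathbb EA_jN_k=0$, we get $\mathbb EK_jK_k=24r_{jk}^4+O(1/n)$. This proves the formula for $\mu$.

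Put $F_j=K_j^2-A_j^2-2n^{-1/2}A_jN_j=O_*(1/n)$. Then
$$Q=A^\top\Pi A+\frac{2}{\sqrt n}A^\top\Pi N+\sum_jF_j-p\Big\{\frac{2\bar A\bar E}{n}+\Big(\frac{\bar N}{\sqrt n}+\frac{\bar E}{n}\Big)^2\Big\}.\tag{4}$$

*Step 2: scale invariance.* Consider a function of one column that is invariant under signed permutations of its entries. Its odd chaos components vanish, and its second component is a multiple of $B_j$. If the function is also scale invariant, it is independent of $B_j$, so the second component vanishes too.

Thus $K_j$ and $K_j^2$ have rank at least four. So do $A_j$ and $N_j$, and hence $E_j$. By (G3), $\bar A$, $\bar N$ and $\bar E$ have $L^2$ norms $\lesssim\sqrt S/p$. The last term of (4) therefore has $L^1$ norm $\lesssim S/(pn)\le\sqrt S/n$.

*Step 3: the cubic term.* We have
$$\frac2{\sqrt n}A^\top\Pi N=\frac2{n^2}\sum_{a,b,c\ \rm distinct}w_c^\top\nu_{ab}+\frac4{n^2}\sum_{a\ne b}w_a^\top\nu_{ab}.$$
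The first sum is completely degenerate, and $\operatorname{cov}(\nu_{12})=96R^{\odot6}+36R^{\odot4}$. Its second moment is therefore
$$\lesssim n^{-1}\operatorname{tr}\{\Omega\operatorname{cov}(\nu_{12})\}\lesssim\omega\sqrt S/n.$$

The kernel $w_a^\top\nu_{ab}$ has conditional mean zero given $Y_a$. Its conditional mean given $Y_b$ is $-24\sum_j(1-t_j)H_2(Y_{bj})$. To bound the remaining degenerate kernel, write $w_{aj}=h_{aj}-\bar h_a$.

- The part containing $h_{aj}$ consists of two sums $\sum_jf(Y_{aj})g(Y_{bj})$, with $f,g$ fixed centered even polynomials. By (G3), each has variance $\lesssim S$.
- The part containing $\bar h_a$ has $L^2$ norm $\lesssim p\|\bar h_a\|_4\lesssim\sqrt S$.

Consequently the second sum equals
$$-96(1-n^{-1})\,n^{-1/2}\sum_j(1-t_j)B_j\tag{5}$$
up to an error of $L^2$ norm $\lesssim\sqrt S/n$.

*Step 4: the remainder.* The second chaos component of $A_j^2$ is $96n^{-1/2}B_j$. The decomposition of Step 3, applied to a single column without $\Pi$, shows that the second component of $2n^{-1/2}A_jN_j$ is $-96(1-n^{-1})n^{-1/2}B_j$. By Step 2, $F_j+96n^{-3/2}B_j$ has rank at least four. Hence (G3) gives
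$$\Big\|\sum_j(F_j-\mathbb EF_j)+96n^{-3/2}\sum_jB_j\Big\|_2\lesssim\sqrt S/n .$$

Finally, $A^\top\Pi A=U+n^{-1}\sum_a|w_a|^2$. Center this, and add (5) and $-96n^{-3/2}\sum_jB_j$. The result is
$$U+L-96n^{-3/2}\sum_jt_jB_j.$$
The last term has $L^2$ norm $\lesssim n^{-3/2}S/p\le\sqrt S/n$. This proves (3). ∎

## Appendix C: Reduction to Gaussian data

Put $\hat G_{ab}=n^{-1}\hat\psi_a^\top\Pi\hat\psi_b$, so that $Q^\sharp=e^\top\hat Ge$. Let $u_j(X)\in\mathbb R^n$ be the $j$th column of $X$ scaled to unit length, and let $\hat r_{jk}=u_j^\top u_k$.

**Lemma C.1.** *Under $H_0$ and (A.1)–(A.3), $X$ and $Y$ can be coupled so that*
$$Q(X)-Q(Y)=o_{\mathbb P}(\omega),\qquad Q^\sharp(X)-Q^\sharp(Y)=o_{\mathbb P}(\omega),$$
*and*
$$\sum_j|u_j(X)-u_j(Y)|^2=O_{\mathbb P}(1),\qquad \frac1p\sum_{j,k}|\hat r_{jk}(X)-\hat r_{jk}(Y)|=O_{\mathbb P}\big(\sqrt{p/n}\big).\tag{6}$$

*Proof.* Take $X_a=\rho_aV_a$ and $Y_a=\rho_a'V_a$, where $V_a=\sqrt pR^{1/2}\mathbf u_a$, $\rho_a=\xi_a/\sqrt p$ and $\rho_a'\sim\chi_p/\sqrt p$ are independent. For $\varrho\in\{\rho,\rho'\}$ and $k\in\{2,4\}$, Conditions (A.1) and (A.3) give
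$$\mathbb E(\varrho^k-1)^2=O(1/p),\qquad \mathbb E\varrho^k=1+O(1/p).$$
In particular, the common kurtosis of $X$ is $\kappa=3+O(1/p)$.

*Step 1: conditioning on the radii.* Given $\epsilon>0$, there is a constant $C_\epsilon$ such that, with probability at least $1-\epsilon$,
$$\frac1n\sum_a(\varrho_a^k-1)^2+\Big|\frac1{\sqrt n}\sum_a(\varrho_a^k-\mathbb E\varrho^k)\Big|^2\le\frac{C_\epsilon}p$$
for all four choices of $(\varrho,k)$. Fix such radii. In this step, $O_*$ refers to conditional moments.

The $V_{aj}$ have uniformly bounded moments of each order. For a monomial $f$ of degree $k\in\{2,4\}$, the Marcinkiewicz–Zygmund bound gives
$$n^{-1/2}\sum_a\{\varrho_a^kf(V_a)-\mathbb E\varrho^k\,\mathbb Ef\}=n^{-1/2}\sum_a\{f(V_a)-\mathbb Ef\}+O_*(p^{-1/2}).$$
So $A_j$, $B_j$ and $\sqrt n(n^{-1}\sum_aX_{aj}X_{ak}-r_{jk})$ are $O_*(1)$, and each changes by $O_*(p^{-1/2})$ when $X$ is replaced by $Y$.

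For large $p$, at least half of the $\varrho_a^2$ exceed $1/2$, and the $V_{aj}$ have uniformly bounded densities. Hence $\mathbb P(m_j\le x)\le(Cx)^{n/4}$ for small $x$, and $m_j^{-1}=O_*(1)$. The second bound in (6) follows. The first follows from
$$|u_j(X)-u_j(Y)|^2\le\frac{4}{n\,m_j(Y)}\sum_a(\rho_a-\rho_a')^2V_{aj}^2 .$$

Let $d_a=\psi_a(X)-h_a$. By (2),
$$\sqrt n\{\hat\kappa_j(X)-\kappa\}-\sqrt n\{\hat\kappa_j(Y)-3\}=n^{-1/2}\sum_ad_{aj}+O_*\big((np)^{-1/2}\big).$$
Also $\hat\psi_{aj}-\psi_{aj}=n^{-1/2}(c_4X_{aj}^4+c_2X_{aj}^2+c_0)$, where the coefficients are fixed polynomials in $A_j,B_j,\kappa,m_j^{-1}$ and $n^{-1/2}$. Hence $\hat\psi_{aj}(Y)-h_{aj}=O_*\big(n^{-1/2}(1+\rho_a'^4)\big)$, and
$$\hat\psi_{aj}(X)-\hat\psi_{aj}(Y)=d_{aj}+O_*\big(n^{-1/2}\{p^{-1/2}+|\rho_a^4-1|+|\rho_a'^4-1|\}\big).$$

*Step 2: expanding the squares.* We return to unconditional probabilities. The $d_a$ are i.i.d. and centered, with $\mathbb E|d_a|^2=O(1)$. Step 1 and the Cauchy–Schwarz inequality give
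$$Q(X)-Q(Y)=\frac2n\sum_{a,b}w_a^\top d_b+O_{\mathbb P}\big(1+\sqrt{p/n}\big),$$
$$\operatorname{tr}\hat G(X)-\operatorname{tr}\hat G(Y)=\frac2n\sum_aw_a^\top d_a+O_{\mathbb P}\big(1+\sqrt{p/n}\big).$$
The terms with $a\neq b$ together have second moment $\lesssim\mathbb E\,d_1^\top\Omega d_1\lesssim\omega$. For the diagonal terms, note that
$$d_{1k}=(\rho_1^4-\rho_1'^4)V_{1k}^4-(2\kappa\rho_1^2-6\rho_1'^2)V_{1k}^2+\kappa-3 .$$
Every radial monomial in $h_{1j}d_{1k}$ has mean $1+O(1/p)$, so $\mathbb Eh_{1j}d_{1k}=O(1/p)$. By independence of the radii, $\|h_{1j}d_{1k}\|_2=O(p^{-1/2})$. It follows that $n^{-1}\sum_aw_a^\top d_a=O_{\mathbb P}(1+\sqrt{p/n})$. Since $\omega\gtrsim\sqrt p$, both differences above are $o_{\mathbb P}(\omega)$.

*Step 3: the bootstrap statistic.* Let $\Psi$ be the matrix with columns $n^{-1/2}\Pi\hat\psi_a$, so that $\hat G=\Psi^\top\Psi$. Step 1 gives $\|\Psi(X)-\Psi(Y)\|_F=O_{\mathbb P}(1)$. Since $\mathbb E\|G\|_F^2\lesssim\omega^2+p^2/n$,
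$$\|\Psi(Y)\|_{op}\le\|G\|_F^{1/2}+O_{\mathbb P}\big(\sqrt{p/n}\big)=o_{\mathbb P}(\omega).$$
Thus $\|\hat G(X)-\hat G(Y)\|_F=o_{\mathbb P}(\omega)$. Any fixed symmetric matrix $T$ satisfies $\mathbb E(e^\top Te-\operatorname{tr}T)^2\lesssim\|T\|_F^2$. Together with the trace bound of Step 2, this proves the claim for $Q^\sharp$. ∎

## Appendix D: Proofs of Theorem 2.1, Corollary 2.1 and Theorem 3.1

**Proof of Theorem 2.1.** Lemmas B.2 and C.1 give $Q(X)-\mu=U+L+o_{\mathbb P}(\sigma)$. By (G1), Lemma A.1 applies to $\zeta_a=(w_a,\ell(Y_a))$. The characteristic functions of $(Q-\mu)/\sigma$ and $M/\sigma$ therefore differ by $o(1)$ at every point.

The sequence $M/\sigma$ is tight, and by (G2) its subsequential limits have no atoms. Along any subsequence on which it converges, both distribution functions converge uniformly to the same limit. This proves the approximation. The remaining assertions are in Lemmas B.1 and B.2. ∎

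**Proof of Corollary 2.1.** Write $M=\sum_k\{\lambda_k(\zeta_k^2-1)+\beta_k\zeta_k\}$, where the $\zeta_k$ are independent standard normal variables and the $\lambda_k\geq0$ are the eigenvalues of $\Omega$ together with one extra zero. For $m\geq2$, the cumulant of order $m$ is
$$2^{m-1}(m-1)!\sum_k\lambda_k^m+2^{m-3}m!\sum_k\beta_k^2\lambda_k^{m-2}.$$
Condition (1) says that $\max_k\lambda_k=o(\sigma)$. If it holds, all cumulants of $M/\sigma$ of order at least three tend to zero, which gives normality.

Conversely, by (G1) all moments of $M/\sigma$ are bounded. Every subsequential limit thus has mean zero and variance one. If some standardization of $Q$ is asymptotically normal, convergence of types forces each such limit to be $N(0,1)$. The fourth cumulant of $M/\sigma$ then tends to zero. It is at least $48\max_k\lambda_k^4/\sigma^4$, so (1) holds. ∎

**Proof of Theorem 3.1.** The two covariance matrices have common eigenvectors and differ in one eigenvalue, by a factor $1+x$ with $0<x\le n^{-1/2}$. Hence
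$$\mathrm{KL}(P_1^{\otimes n}\,\|\,P_0^{\otimes n})=\tfrac n2\{x-\log(1+x)\}\le\tfrac14 .$$
By Pinsker's inequality, the total variation distance between the two sample laws is below $1/2$.

Under $P_k$ the common correlation is $\varrho_k=(1+kn^{-1/2})/(2+kn^{-1/2})$, and $\Omega=24(1-\varrho_k^4)\Pi$. So (1) holds. Since $p\gtrsim n$, Theorem 2.1 gives
$$\mu_0-\mu_1=24(p-1)(\varrho_1^4-\varrho_0^4)+O(p/n)\gtrsim p/\sqrt n,\qquad \sigma_1\lesssim\sqrt p+p/\sqrt n\lesssim p/\sqrt n .$$
By Corollary 2.1, $F_0(\mu_0)\to1/2$, while $\liminf F_1(\mu_0)\ge1/2+3\eta$ for some $\eta>0$.

For large $n$, the events $\{\sup_x|\hat F(x)-F_k(x)|\le\eta\}$, $k=0,1$, are therefore disjoint. The two error probabilities sum to at least one minus the total variation distance, which exceeds $1/2$. ∎

## Appendix E: Proofs of Theorem 3.2 and Proposition 3.1

For the Gaussian data $Y$, put $D=\operatorname{tr}\hat G$ and $U^\sharp=\sum_{a\ne b}e_ae_bG_{ab}$. Then
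$$Q^\sharp-D=U^\sharp+\sum_a(e_a^2-1)\hat G_{aa}+\sum_{a\ne b}e_ae_b(\hat G_{ab}-G_{ab}).\tag{7}$$

We use the criterion of Hoeffding (1952). If two conditionally independent bootstrap replicates converge jointly to independent copies of a continuous law, then the conditional distribution function converges to that law uniformly in probability. If $e'$ is an independent copy of $e$, Lemma A.1 applies to
$$\zeta_a=(e_aw_a,\ e_a'w_a,\ e_a^2-1,\ e_a'^2-1),\tag{8}$$
whose four blocks are uncorrelated.

**Proof of Theorem 3.2.** In all cases $p=o(n^2)$, so $p/n=o(\omega)$. Taylor expansion gives
$$\delta_{aj}:=\hat\psi_{aj}(Y)-h_{aj}=n^{-1/2}\{B_j(6Y_{aj}^2-2Y_{aj}^4)+A_j(1-2Y_{aj}^2)\}+O_*(1/n).$$
We have $\mathbb Ew_{aj}(6Y_{aj}^2-2Y_{aj}^4)=-48(1-t_j)$ and $\mathbb Ew_{aj}(1-2Y_{aj}^2)=0$. The corresponding averages over $a$ differ from these means by $O_*(n^{-1/2})$. Expanding $D=n^{-1}\sum_a|w_a+\Pi\delta_a|^2$ therefore gives
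$$D=\operatorname{tr}\Omega+L+O_{\mathbb P}(p/n).$$
By Lemmas B.2 and C.1, and since $\sqrt S\le p$,
$$Q(X)-D=U+o_{\mathbb P}(\omega).$$

For $a\ne b$, delete row $a$ from $A_j$ and $B_j$ in the expansion of $\delta_{bj}$. This changes each coordinate by $O_*(1/n)$ and makes the leading part independent of $w_a$. Hence
$$\mathbb E\sum_{a\ne b}(\hat G_{ab}-G_{ab})^2\lesssim\|\Omega\|_{op}\,p/n+p^2/n^2=o(\omega^2).$$
The middle term of (7) has second moment $\lesssim\theta p^2/n$. This is $o(\omega^2)$ if $p=o(n)$ or $\theta=0$. By Lemma C.1,
$$Q^\sharp(X)-D=U^\sharp+o_{\mathbb P}(\omega).$$

Pass to a subsequence on which $(|Z|^2-\operatorname{tr}\Omega)/\omega$ converges to a law with distribution function $F$. By (G2), $F$ is continuous. Lemma A.1 shows that $U/\omega$ converges to this law. Applied to (8), together with Hoeffding's criterion, it shows that $U^\sharp/\omega$ does so conditionally on the data. Therefore
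$$\hat\pi=1-F(U/\omega)+o_{\mathbb P}(1),$$
which is asymptotically uniform. This proves (ii).

If $p=o(n)$, then $L=O_{\mathbb P}(p/\sqrt n)=o_{\mathbb P}(\omega)$. We may then replace $D$ by the constant $\operatorname{tr}\Omega$ in both expansions, which proves (i). ∎

**Proof of Proposition 3.1.** We first compute the bias. Let $\hat m_k$ be the $k$th empirical moment of a standard normal column rescaled so that $\hat m_2=1$. Length and direction are independent. The mean of a homogeneous polynomial of degree $2k$ in the rescaled column is thus its Gaussian mean multiplied by $\prod_{i=0}^{k-1}(1+2i/n)^{-1}$. This gives
$$\operatorname{var}K_1=\frac{24n^3(n-1)}{(n+2)^2(n+4)(n+6)}=24-\frac{360}n+O(n^{-2}).\tag{9}$$
Up to errors $O(n^{-2})$, it also gives
$$\mathbb E\hat m_8=105-\tfrac{1260}n,\quad \mathbb E\hat m_4\hat m_6=45,\quad \mathbb E\hat m_4^3=27+\tfrac{54}n,\quad \mathbb E\hat m_4^2=9-\tfrac{12}n .$$
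Consequently
$$s_n:=\mathbb E\hat\psi_{11}^2=\mathbb E(\hat m_8-4\hat m_4\hat m_6+4\hat m_4^3-\hat m_4^2)=24-\frac{1032}n+O(n^{-2}).$$
The scores in a column are exchangeable and sum to zero. So $\mathbb E\hat\psi_{11}=0$ and $\mathbb E\hat\psi_{11}\hat\psi_{21}=-s_n/(n-1)$.

When $R=I_p$ the columns are i.i.d. For i.i.d. pairs $(x_j,y_j)$, the form $x^\top\Pi y$ has mean $(p-1)\operatorname{cov}(x_1,y_1)$ and variance $\lesssim p\|x_1\|_4^2\|y_1\|_4^2$. Apply this using $K_j-A_j=O_*(n^{-1/2})$ and $\delta_{aj}=O_*(n^{-1/2})$. For arbitrary $p$ we obtain
$$Q-D=U+\{672+o(1)\}\frac pn+O_{\mathbb P}\big(\sqrt{p/n}\big),\tag{10}$$
$$\sum_{a\ne b}e_ae_b(\hat G_{ab}-G_{ab})=\frac{(p-1)s_n}{n-1}\Big\{1-\frac{(\sum_ae_a)^2}n\Big\}+O_{\mathbb P}\big(\sqrt{p/n}\big).\tag{11}$$
The same bound gives $n\hat G_{aa}/p\to24$ in $L^2$. By Lemma A.1, $U/(24\sqrt{2p})\to N(0,1)$.

(i) Put $\tau=24(2p+\theta p^2/n)^{1/2}$, so that $p/n=o(\tau)$. By (7) and (11),
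$$Q^\sharp-D=U^\sharp+\frac{24p}n\sum_a(e_a^2-1)+o_{\mathbb P}(\tau).$$
Lemma A.1, applied to (8), shows that $(Q^\sharp-D)/\tau$ is conditionally asymptotically standard normal. By (10), $(Q-D)/\tau\to N(0,(1+\theta\gamma/2)^{-1})$, a point mass at zero when $\gamma=\infty$. The stated limit follows.

(ii) The middle term of (7) vanishes, and (11) is at most $\{24+o(1)\}p/n+o_{\mathbb P}(\sqrt p)$. The variable $U^\sharp/(24\sqrt{2p})$ is conditionally asymptotically standard normal. With (10), this gives
$$\hat\pi\le1-\Phi\Big(\frac{U+\{648+o(1)\}p/n}{24\sqrt{2p}}\Big)+o_{\mathbb P}(1).$$
The deterministic shift tends to $27\sqrt{\gamma/2}$, which proves the bound. ∎

## Appendix F: Proof of Theorem 3.3

Use the coupling of Lemma C.1, and let $O$ be Haar distributed and independent of $(X,Y)$.

*Step 1: $Q(OX)-Q(OY)=o_{\mathbb P}(\omega)$.* For a unit vector $u\in\mathbb R^n$ put
$$k(u)=\sqrt n\Big\{n\sum_a(Ou)_a^4-\frac{3n}{n+2}\Big\}.$$
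This is a centered random function. On a fixed six-dimensional subspace, identified with $\mathbb R^6$, the map $\sqrt nO$ has the law of $\Gamma T^{-1/2}$. Here $\Gamma$ is an $n\times6$ standard Gaussian matrix and $T=\Gamma^\top\Gamma/n$. Let $A(u)=n^{-1/2}\sum_aH_4((\Gamma u)_a)$.

On the unit sphere of $\mathbb R^6$, three bounds hold:

- $A$ is a polynomial whose coefficients are $O_*(1)$.
- By (2) and $\|T^{-1}\|_{op}=O_*(1)$, the function $\sqrt n\{\hat\kappa(\Gamma u)-3\}-A(u)$ has $C^1$ norm $O_*(n^{-1/2})$.
- The map $u\mapsto T^{-1/2}u/|T^{-1/2}u|$ differs from the identity by $O_*(n^{-1/2})$ in $C^1$.

By scale invariance of the kurtosis, they imply
$$\|k-A\|_{C^1}=O_*(n^{-1/2}).\tag{12}$$

By orthogonal invariance, $\mathbb Ek(u)k(u')=c_n(u^\top u')$ for a polynomial $c_n$ of degree at most four. By (12), $c_n(r)=24r^4+O(n^{-1/2})$ uniformly on $[-1,1]$. Since the degree is bounded, the $c_n$ are uniformly Lipschitz there.

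Now condition on $(X,Y)$, and put
$$k_j=k(u_j(Y)),\qquad \Delta_j=k(u_j(X))-k_j,\qquad \epsilon_j=|u_j(X)-u_j(Y)| .$$
With $\mathbf k=(k_j)_{j\le p}$,
$$Q(OX)-Q(OY)=2\mathbf k^\top\Pi\Delta+|\Pi\Delta|^2 .$$
The conditional mean of this difference is
$$-p^{-1}\sum_{j\ne l}\{c_n(\hat r_{jl}(X))-c_n(\hat r_{jl}(Y))\},$$
which is $O_{\mathbb P}(\sqrt{p/n})$ by (6). By (12), $\|\Delta_j\|_4\lesssim\epsilon_j$. Hence $\mathbb E(|\Delta|^2\mid X,Y)=O_{\mathbb P}(1)$, again by (6).

The joint cumulant of $(k_i,\Delta_j,k_l,\Delta_m)$ involves at most six unit vectors. If $k$ is replaced by the normalized i.i.d. sum $A$, this cumulant is $O(\epsilon_j\epsilon_m/n)$. By (12), the original cumulant is $O(n^{-1/2}\epsilon_j\epsilon_m)$.

The variance of $\mathbf k^\top\Pi\Delta$ consists of these cumulants and two covariance terms. By the Cauchy–Schwarz inequality, each covariance term is at most $\operatorname{tr}\{\operatorname{cov}(\Pi\mathbf k)\operatorname{cov}(\Delta)\}$. With all moments conditional on $(X,Y)$,
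$$\operatorname{var}(\mathbf k^\top\Pi\Delta)\lesssim\|\operatorname{cov}(\Pi\mathbf k)\|_{op}\,\mathbb E|\Delta|^2+n^{-1/2}p\sum_j\epsilon_j^2 .$$
Since $\hat r_{jl}(Y)-r_{jl}=O_*(n^{-1/2})$ unconditionally, $\|\operatorname{cov}(\Pi\mathbf k)-\Omega\|_F=O_{\mathbb P}(p/\sqrt n)$. The conditional variance is therefore $O_{\mathbb P}(\omega+p/\sqrt n)=o_{\mathbb P}(\omega^2)$. This completes Step 1.

*Step 2: $Q(OY)$ and $Q(Y)$ are separated at scale $\sigma$.* With probability tending to one, $\max_{a,b}|O_{ab}|\le n^{-2/5}$. Fix such an $O$. Let $W=U+L$, and let $W'$ be the sum of its chaos components of order at least four. By Lemma B.1, $\|W'\|_2\gtrsim\sigma$.

The variable $W'$ is a sum of two kinds of terms:

- $n(n-1)$ terms of rank eight and norm $\omega/n$, each depending on two rows;
- $n$ terms of rank at least four and norm at most $v/n$, each depending on one row.

Every submatrix of $O$ of size at most $2\times2$ has operator norm at most $2n^{-2/5}$. Applying (G3) to each pair of terms gives
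$$|\operatorname{cov}\{W'(Y),W'(OY)\}|\lesssim n^{-6/5}\omega^2+n^{-11/5}\omega v+n^{-8/5}v^2=o(\sigma^2).$$
Rotations preserve each chaos, so $\|W(Y)-W(OY)\|_2\gtrsim\sigma$. This difference is a Gaussian polynomial of degree at most eight. By (G2) and (3), for every $\epsilon>0$,
$$\limsup\ \mathbb P\{|Q(OY)-Q(Y)|\le\epsilon\sigma\}\le C\epsilon^{1/8}.$$

*Step 3: comparison of ranks.* Since $\omega\le\sigma$, Lemma C.1 and Steps 1 and 2 show that, with probability tending to one, $Q(O_bX)-Q(X)$ and $Q(O_bY)-Q(Y)$ have the same nonzero sign for all $b\le b_0$.

The matrices $Y,O_1Y,\dots,O_{b_0}Y$ are exchangeable, and by Step 2 ties among their statistics have vanishing probability. The rank of $Q(Y)$ is therefore asymptotically uniform on $\{1,\dots,b_0+1\}$, and so is the rank of $Q(X)$. ∎
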